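# The price of dominating the raw data for natural exponential families with quadratic variance functions

Claude

*Autonomous unpublished manuscript*

## Summary

We consider estimation, under squared error loss, of the means of $n$ independent Gaussian, Poisson, gamma, negative binomial or generalised hyperbolic secant observations with known dispersion. For $n\geqslant4$ we convert an arbitrary estimator, such as a wavelet shrinker, into one whose risk is below that of the raw data at every mean vector. The conversion multiplies the original risk by at most $1+o(1)$, apart from a term smaller than any power of $1/n$ times the risk of the raw data, provided that $KL=o(n^{1/2}/\log^{12}n)$. Here $K\geqslant1$ bounds the ratio of the largest variance, increased by one for counts, to the average variance. The number $L\geqslant1$ bounds the logarithm of the largest absolute mean in the Gaussian and Poisson cases, and can be taken to be one otherwise. For Gaussian and Poisson data the conclusion fails when $L/n^{1/2}\to\infty$, and for binomial data it fails altogether.

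*Some key words:* Crossvalidation; Infinite divisibility; Minimax estimation; Natural exponential family; Restricted Bayes estimation; Stein effect; Wavelet shrinkage.

## 1. Introduction

A wavelet shrinker gains a great deal when the signal is sparse in the chosen basis, but it can lose when the signal is not. With Gaussian noise, the maximum risk of universal thresholding exceeds that of the raw data by a factor of order $\log n$. The estimator of James & Stein (1961) never loses to the raw data, but it does not exploit sparsity. Hodges & Lehmann (1952) posed the general problem of doing well where the parameter is expected to lie, subject to a ceiling on the risk everywhere. We study this problem with the ceiling set at the risk of the raw data.

For Gaussian data, dominating estimators have been built for particular targets. These include normal priors (Berger, 1982), linear smoothers (Li & Hwang, 1984), collections of subspaces (George, 1986), an independent estimator (Green & Strawderman, 1991) and thresholding (Zhou & Hwang, 2005). For counts, the basic constructions are those of Peng (1975), Hudson (1978) and Ghosh et al. (1983). These results rest on a differential or difference inequality, which ties them to the form of the target. Aggregation and selection methods can mimic the best of several projection, affine or Lipschitz estimators (Leung & Barron, 2006; Bellec, 2018; Bellec & Zhang, 2021), but their bounds carry a positive remainder and so do not give domination.

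We show that the form of the target does not matter. In the five infinitely divisible families with quadratic variance functions, every estimator has a counterpart that dominates the raw data. Its risk is asymptotically no larger than the original risk, up to a superpolynomially small term, under the restrictions on variances and means given in the Summary. To our knowledge this is new even for Gaussian data.

The construction starts from the pseudo-sample of Antoniadis & Sapatinas (2001). They wrote each observation as a sum of $p$ independent pieces, crossvalidated linear wavelet shrinkers over the pieces, and let $p\to\infty$. We keep $p$ between $n^{1/2}$ and $n$. Since $p$ is much larger than $n^{1/2}$, one piece can be removed with almost no change in the law of the suitably adjusted data, so that no estimator is much affected. Since $p$ is much smaller than $n$, that piece suffices to certify that a proposed move away from the raw data reduces the loss. A very small Stein correction pays for the rare false certificates.

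Splitting one observation into training and validation parts is an established device; see Nemirovski (2000), Brown et al. (2013), Neufeld et al. (2024) and Oliveira et al. (2024). Trippe et al. (2024) proposed leaving a default estimate only when a confidence bound shows a reduction in loss. Their guarantee concerns the probability of a harmful move, whereas ours is an exact inequality between risks.

In § 2 we collect the required facts about the families. In § 3 we construct the estimator and prove the main theorem. In § 4 we establish its limits, and in § 5 we apply it to Bayes, minimax and wavelet estimation.

## 2. Background material

### 2·1. *The divisible families*

Let $Y=(Y_1,\ldots,Y_n)$ have independent components from one natural exponential family, with means $\mu_i$ in the open mean domain $\Omega$ and variance function
$$V(\mu)=v_0+v_1\mu+v_2\mu^2 .$$
Apart from the binomial, the families of Morris (1982) have the following standard forms, where $r>0$ is known and fixed:

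(i) Gaussian, $V(\mu)=1$;

(ii) Poisson, $V(\mu)=\mu$;

(iii) gamma, $V(\mu)=\mu^2/r$;

(iv) negative binomial, $V(\mu)=\mu+\mu^2/r$;

(v) generalised hyperbolic secant, $V(\mu)=r+\mu^2/r$.

Positive constants $c$ and $C$ depend only on the family, including $r$, and may change from line to line. We write
$$R(\delta,\mu)=E\|\delta(Y)-\mu\|^2,\qquad \bar V=n^{-1}\sum_iV(\mu_i),\qquad \alpha=(1+v_2)^{-1},$$
so that $R(Y,\mu)=n\bar V$. Let $\mathscr D$ be the class of estimators whose risk is at most $R(Y,\mu)$ for all $\mu\in\Omega^n$.

Families (i)–(v) are infinitely divisible. Hence $Y=Z_1+\cdots+Z_p$ for any $p$, where the $Z_j$ are independent and have the convolution power of order $1/p$ of the law of $Y$. The sum is sufficient, so this pseudo-sample can be generated from $Y$ without knowledge of $\mu$.

**Lemma 1.** *Let $Z$ have the convolution power of order $t$ of a member of one of (i)–(v) with mean $\mu$, and let $\omega^2\geqslant v_1+V(\mu)$. Then*
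$$\log E\exp\{\lambda(Z-t\mu)\}\leqslant tV(\mu)\lambda^2\qquad(|\lambda|\leqslant c/\omega).$$

*Proof.* Let $v(\lambda)$ be the variance after the natural parameter is increased by $\lambda$. Then $(\log v)'$ equals $V'$ at the corresponding mean, and $(V')^2\leqslant v_1+4v_2V$. As long as $v(\lambda)\leqslant2v(0)$, we therefore have $|(\log v)'|\leqslant(1+8v_2)^{1/2}\omega$. It follows that $v(\lambda)\leqslant2v(0)$ for $|\lambda|\leqslant c/\omega$. No finite endpoint of the natural parameter space is reached, because $v$ diverges there. Taylor's formula completes the proof. □

### 2·2. *The Stein effect*

We need one estimator $\delta_0\in\mathscr D$ with a known margin. If $v_2>0$, take $\delta_0=\alpha Y$. Since $\mu_i^2\leqslant rV(\mu_i)$,
$$R(\delta_0,\mu)\leqslant\{\alpha^2+r(1-\alpha)^2\}n\bar V=\alpha n\bar V.\tag{1}$$
In the Gaussian case take $\delta_0=\{1-(n-2)\|Y\|^{-2}\}Y$, for which James & Stein (1961) showed that
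$$R(Y,\mu)-R(\delta_0,\mu)=(n-2)^2E\|Y\|^{-2}\qquad(n\geqslant3).\tag{2}$$

In the Poisson case we use a variant of the estimator of Peng (1975). Let $k(y)$ be the number of nonzero components of $y$, and put
$$|y|=\sum_iy_i,\qquad H_i=\sum_{j=1}^{y_i}j^{-1},\qquad S=\sum_iH_i^2.$$
Define $\delta_0(y)=y+g(y)$, where $g_i(y)=-H_i/(2S)$ if $k(y)\geqslant3$ and $g(y)=0$ otherwise.

**Lemma 2.** *For Poisson data,*
$$R(Y,\mu)-R(\delta_0,\mu)\geqslant\tfrac18\Gamma(Y),\qquad \Gamma(Y)=E\left[\frac{1\{k(Y)\geqslant3\}}{1+|Y|}\right].\tag{3}$$

*Proof.* Let $e_i$ be the $i$th unit vector. Since $\mu_iE\{g_i(Y)\}=E\{Y_ig_i(Y-e_i)\}$, the difference $R(\delta_0,\mu)-R(Y,\mu)$ is the expectation of
$$\Delta(y)=\|g(y)\|^2+2\sum_iy_i\{g_i(y)-g_i(y-e_i)\}.$$
This vanishes if $k(y)<3$. Otherwise, for $y_i\geqslant1$, put $H_i'=H_i-1/y_i$ and $S_i=S-H_i^2+H_i'^2$. Then $g_i(y-e_i)=-H_i'/(2S_i)$, and
$$y_i\left(\frac{H_i}{S}-\frac{H_i'}{S_i}\right)=\frac1S\left\{1-\frac{H_i'(H_i+H_i')}{S_i}\right\}\geqslant\frac1S\left(1-\frac{5H_i^2}{2S}\right).$$
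For the inequality, either $H_i'=0$, or $H_i\leqslant3H_i'/2$ and $H_i'^2/S_i\leqslant H_i^2/S$. Thus
$$\Delta(y)\leqslant\frac{1/4-\{k(y)-5/2\}}{S}\leqslant-\frac1{4S}.$$
Finally, $S\leqslant2|y|$ by the Cauchy–Schwarz inequality. □

## 3. A dominating version of an arbitrary estimator

### 3·1. *Introduction*

Fix $K,L\geqslant1$. Let $\mathscr M(K,L)$ be the set of $\mu\in\Omega^n$ such that
$$v_1+\max_iV(\mu_i)\leqslant K\bar V$$
and, in the Gaussian and Poisson cases only, $\max_i|\mu_i|\leqslant e^L$. The first condition always holds for Gaussian data. Put
$$h=\log^2n,\qquad \eta=(KL)^{1/2}n^{-1/4}h^3,\qquad p=\max\{3,\lceil n^{3/4}(KL)^{-1/2}\rceil\}.$$

Let $\delta$ be any measurable estimator. We assume nothing about its continuity, complexity or moments.

### 3·2. *Construction from the pseudo-sample*

Generate $Z_1,\ldots,Z_p$ and set
$$X=Z_p,\qquad U=Y-X,\qquad \hat Y=pU/(p-1).$$
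Then $X$ and $U$ are independent, and $E(\hat Y\mid Y)=Y$.

The vector $\hat Y$ need not lie in the sample space, so we apply $\delta$ to another vector $\tilde Y$. Take $\tilde Y=\hat Y$ in the Gaussian case and $\tilde Y=U$ if $v_2>0$. In the Poisson case take
$$\tilde Y_i=U_i+B_i1(U_i>h),$$
where, given $(U,X)$, the $B_i$ are independent $\mathrm{Bi}\{U_i,1/(p-1)\}$ variables.

Next define $b>0$ by
$$b^2=4v_1+Kh^2n^{-1}\sum_iV(\hat Y_i).$$
Let $d$ be $\delta(\tilde Y)-\alpha\hat Y$ with each component truncated to $[-b,b]$, and put $D=\|d\|^2$. Moving from $\alpha Y$ to $\alpha Y+td$ changes the loss by $t^2D-2tG$, where $G=\langle\mu-\alpha Y,d\rangle$. We estimate $G$ by
$$\hat G=\langle pX-\alpha Y,d\rangle-b^{-2}\sum_i(v_0+v_1pX_i)d_i^2,$$
and allow a margin $\tau=pb^2x$, where
$$x=\begin{cases}h+r,&v_2>0,\\ h+\log\{16pb^2(1+\|\hat Y\|^2)\},&v_2=0.\end{cases}$$

The longest step in $[0,1]$ that would be harmless if $G$ were equal to $\hat G-\tau$ is
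$$T=\min\{1,\,2(\hat G-\tau)_+/D\}.$$
We set $T=0$ if $D=0$, and also if the data are Poisson and $k(U)<3$. Our estimator is
$$\delta^*(Y)=(1-e^{-h})\{\alpha Y+E(Td\mid Y)\}+e^{-h}\delta_0(Y).\tag{4}$$
By sufficiency, the conditional expectation does not depend on $\mu$.

**Theorem 1.** *Let the family be one of (i)–(v), let $n\geqslant4$ and $K,L\geqslant1$, and let $\delta$ be any estimator.*

(a) *For every $\mu\in\Omega^n$, $R(\delta^*,\mu)<R(Y,\mu)$.*

(b) *There are positive constants $c_0$, $c$ and $C$, depending only on the family, such that if $\eta\leqslant c_0$ then, for every $\mu\in\mathscr M(K,L)$,*
$$R(\delta^*,\mu)\leqslant(1+C\eta)R(\delta,\mu)+C\exp(-c\log^2n)R(Y,\mu).\tag{5}$$

*Remark* 1. Part (a) is exact and holds however badly $K$ and $L$ are chosen. Part (b) is informative only for very large $n$, and we make no claim about efficiency at moderate sample sizes. Nor do we claim that the rate $\eta$, or its dependence on $K$, is best possible.

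### 3·3. *Proof of domination*

*Proof of Theorem* 1(a). Let $\delta_1=\alpha Y+Td$, a randomised estimator. By convexity,
$$R(\delta^*,\mu)\leqslant(1-e^{-h})R(\delta_1,\mu)+e^{-h}R(\delta_0,\mu).\tag{6}$$
If $T>0$ then $TD\leqslant2(\hat G-\tau)$. Therefore
$$\|\delta_1-\mu\|^2-\|\alpha Y-\mu\|^2=T^2D-2TG\leqslant2(\xi-\tau)_+,\tag{7}$$
where
$$\xi=\hat G-G=\langle pX-\mu,d\rangle-b^{-2}\sum_i(v_0+v_1pX_i)d_i^2.$$
Write $E_X$ for expectation given $(U,\tilde Y)$. Under this conditioning $d$, $b$ and $\tau$ are fixed, and $X$ keeps its law.

Suppose first that $v_2>0$. The sum subtracted in $\xi$ is nonnegative, and $2(u-\tau)_+\leqslant u^2/(2\tau)$. Hence
$$2E_X(\xi-\tau)_+\leqslant\frac{p\sum_iV(\mu_i)d_i^2}{2\tau}\leqslant\frac{n\bar V}{2(h+r)}<\frac{n\bar V}{1+r}=(1-\alpha)n\bar V.$$
The result follows from (1), (6) and (7).

Now let $v_2=0$ and $\lambda=1/(pb^2)$. We claim that $E_X(e^{\lambda\xi})\leqslant1$. For Gaussian data this expectation equals $\exp\{-\lambda D/(2b^2)\}$. For Poisson data $b\geqslant2$, so $u_i=d_i/b^2$ lies in $[-\frac12,\frac12]$, where $u-u^2\leqslant\log(1+u)$. Thus
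$$e^{\lambda\xi}\leqslant\prod_i(1+u_i)^{X_i}e^{-\mu_iu_i/p},$$
and the right-hand side has conditional mean one. Since $2u_+\leqslant\lambda^{-1}e^{\lambda u}$, in both cases
$$2E_X(\xi-\tau)_+\leqslant pb^2e^{-x}=\frac{e^{-h}}{16(1+\|\hat Y\|^2)}.\tag{8}$$

In the Gaussian case, $\hat Y$ has the law of $Y$ plus independent spherical Gaussian noise. The function $\|y\|^{-2}$ is superharmonic for $n\geqslant4$, so $E\|\hat Y\|^{-2}\leqslant E\|Y\|^{-2}$. The result follows from (2) and (6)–(8).

In the Poisson case, $\|\hat Y\|^2\geqslant|U|$ and $T=0$ when $k(U)<3$. Hence
$$R(\delta_1,\mu)-R(Y,\mu)\leqslant e^{-h}\Gamma(U)/16.$$
Let $q_m=\mathrm{pr}\{k(Y)\geqslant3\mid|Y|=m\}$ and $q_{-1}=0$. This sequence is nondecreasing, and it is unchanged if $Y$ is replaced by $U$. If $M$ is Poisson with mean $\nu$, then
$$\nu E\{q_M/(1+M)\}=E(q_{M-1}),$$
which is nondecreasing in $\nu$. Consequently $\Gamma(U)\leqslant p\Gamma(Y)/(p-1)\leqslant3\Gamma(Y)/2$. By (3) and (6),
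$$R(\delta^*,\mu)-R(Y,\mu)\leqslant e^{-h}\left(\tfrac3{32}-\tfrac18\right)\Gamma(Y)<0.\qquad\square$$

### 3·4. *The effect of removing one piece*

In §§ 3·4 and 3·5 we assume that $\eta\leqslant c_0\leqslant1$. By taking $c_0$ small we may assume that $n$ is as large as required. We also have
$$K\leqslant n^{1/2}h^{-6},\qquad n^{1/2}h^3/\eta\leqslant p\leqslant2n^{1/2}h^3/\eta.\tag{9}$$
Call an event negligible if its probability is at most $Ce^{-ch}$. A union of $n$ such events is negligible, with different constants.

**Proposition 1.** *Let $\Lambda$ be the density of the law of $\tilde Y$ with respect to that of $Y$. If $\eta\leqslant c_0$, then the event $\{\Lambda(\tilde Y)>e^\eta\}$ is negligible, uniformly over $\mu\in\Omega^n$.*

*Proof.* Write $\Lambda(y)=\prod_i\ell_i(y_i)$ and $\beta=C_1h^2/p$, with $C_1$ a sufficiently large constant. We first show that
$$\mathrm{pr}\{\ell_i(\tilde Y_i)>1+\beta\}\leqslant Ce^{-ch},\qquad E[\{1-\ell_i(Y_i)\}_+^2]\leqslant\beta^2.\tag{10}$$
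While doing so we drop the index $i$.

*Families other than the Poisson.* It suffices to prove that
$$E\exp\{cp|\log\ell(Y)|\}\leqslant C.\tag{11}$$
Indeed, $(1-\ell)_+\leqslant|\log\ell|$ gives the second part of (10). The probability in the first part equals $E[\ell(Y)1\{\ell(Y)>1+\beta\}]$, which is bounded by the Cauchy–Schwarz and Markov inequalities.

For Gaussian data, (11) follows from
$$\log\ell(y)=\tfrac12\log(1-1/p)+(y-\mu)^2/(2p).$$
For (iii)–(v), $\ell=f_{r-r/p}/f_r$, where the density $f_s(y)$ with natural parameter $\theta$ is respectively
$$\frac{(-\theta)^sy^{s-1}e^{\theta y}}{\Gamma(s)},\qquad\frac{\Gamma(s+y)}{\Gamma(s)\,y!}(1-e^\theta)^se^{\theta y},\qquad\frac{2^{s-2}\cos^s\theta}{\pi\Gamma(s)}\left|\Gamma\left(\frac{s+\mathrm iy}2\right)\right|^2e^{\theta y}.$$
Here $\Gamma$ denotes the gamma function. Let $J(y)$ be respectively
$$-\theta y,\qquad(1+y)(1-e^\theta),\qquad(1+|y|)\cos\theta.$$
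Stirling's formula for the digamma function gives $|\partial_s\log f_s(y)-\log J(y)|\leqslant C$ for $r/2\leqslant s\leqslant r$. Hence $p|\log\ell|\leqslant C(1+|\log J|)$.

The first two moments of $Y$ show that $E\{J(Y)\}\leqslant C$. Stirling's formula also bounds $f_r(y)$ by $C$ times,  respectively,
$$(-\theta)^ry^{r-1},\qquad(1-e^\theta)^r(1+y)^{r-1},\qquad(\cos\theta)^r(1+|y|)^{r-1}.$$
Integration or summation gives $\mathrm{pr}\{J(Y)\leqslant u\}\leqslant Cu^r$. Thus $|\log J(Y)|$ has a bounded exponential moment, which proves (11).

*The Poisson family.* Let $\ell_0$ be the density of the law of $U+B$ with respect to that of $Y$. The probability generating function of $U+B$ is
$$\exp\{\mu(z-1)+\mu(z-1)^2/p\}=E\exp\{\mu(1+\gamma\zeta)(z-1)\},$$
where $\gamma^2=2/(p\mu)$ and $\zeta$ is standard Gaussian. Comparing coefficients gives
$$\ell_0(y)=E\{(1+\gamma\zeta)^ye^{-\mu\gamma\zeta}\}.$$
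With $\zeta'$ an independent copy of $\zeta$, it follows that
$$E\{\ell_0(Y)^2\}=E\exp(2\zeta\zeta'/p)=(1-4/p^2)^{-1/2};\tag{12}$$
the sums and integrals converge absolutely because $p>2$. Also, $|1+u|\leqslant\exp(u+u^2/2)$ for all real $u$, so
$$\ell_0(y)\leqslant(1-\gamma^2y)^{-1/2}\exp\left\{\frac{\gamma^2(y-\mu)^2}{2(1-\gamma^2y)}\right\}\qquad(\gamma^2y<1).\tag{13}$$

Since $0\leqslant B\leqslant U$, we have
$$\ell(y)=e^{\mu/p}(1-1/p)^y\quad(y\leqslant h),\qquad\ell(y)\leqslant\ell_0(y)\quad(y>h),$$
with equality in the second relation for $y>2h$. The event $\{U=y,B=0\}$ shows that
$$\ell(y)\geqslant(1-2/p)^y\geqslant1-4h/p\qquad(y\leqslant2h).$$
Together with (12), this proves the second part of (10).

If $\mu\leqslant1$, then $\{\tilde Y>h\}$ is negligible, and $\ell(\tilde Y)\leqslant e^{1/p}$ on its complement. If $\mu>1$, apply Lemma 1 to $U$ and to $B$, which is Poisson with mean $\mu/p$. Since $|\tilde Y-U-B|\leqslant h$, outside a negligible event $y=\tilde Y$ satisfies $|y-\mu|\leqslant3h\mu^{1/2}$. If $y\leqslant h$, then $\mu\leqslant16h^2$ and $\ell(y)\leqslant\exp(16h^2/p)$. If $y>h$, use (13) with $\gamma^2y\leqslant8h/p$ and $\gamma^2(y-\mu)^2\leqslant18h^2/p$. This proves the first part of (10).

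*The product.* Put
$$\bar\ell_i=\min(\ell_i,1+\beta),\qquad q=(h/n)^{1/2}/\beta,\qquad u=8\beta(nh)^{1/2}.$$
By (9), $q\geqslant2$, $q\beta\leqslant1$ and $u\leqslant\eta$. For $0\leqslant z\leqslant1+\beta$, Taylor's formula gives
$$z^q\leqslant1+q(z-1)+\tfrac32q^2(z-1)^2.$$
Now $E\{\bar\ell_i(Y_i)\}\leqslant1$ and $E[\{\bar\ell_i(Y_i)-1\}^2]\leqslant2\beta^2$. Hence $E\{\bar\ell_i(Y_i)^q\}\leqslant\exp(3q^2\beta^2)$, and
$$\mathrm{pr}\{\Lambda(\tilde Y)>e^u,\ \max_i\ell_i(\tilde Y_i)\leqslant1+\beta\}\leqslant e^{-(q-1)u}\prod_iE\{\bar\ell_i(Y_i)^q\}\leqslant e^{-4h+3h}.$$
The first part of (10) completes the proof. □

### 3·5. *Proof of the risk bound*

*Proof of Theorem* 1(b). Fix $\mu\in\mathscr M(K,L)$ and put $\omega^2=K\bar V$. Define $\tilde G=\langle\mu-\alpha\hat Y,d\rangle$ and
$$F(t)=\|\alpha\hat Y+td-\mu\|^2=F(0)-2t\tilde G+t^2D.$$
Since $E(\hat Y\mid Y)=Y$ and $\delta_0\in\mathscr D$, Jensen's inequality gives
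$$R(\delta^*,\mu)\leqslant E\{F(T)\}+e^{-h}n\bar V.\tag{14}$$

*Step* 1: *the training data.* We claim that, outside a negligible event,
$$\max_i|\hat Y_i-\mu_i|\leqslant\frac{h\omega}4,\qquad\frac{\bar V}2\leqslant\frac1n\sum_iV(\hat Y_i)\leqslant C\bar V,\qquad F(0)\geqslant\frac{\alpha^2n\bar V}2.\tag{15}$$
Lemma 1 gives $E\exp(c|\hat Y_i-\mu_i|/\omega)\leqslant C$, which proves the first assertion.

For the others, note that $(1-\alpha)|\mu_i|\leqslant\omega/2$ and $|V'(\mu_i)|\leqslant C\omega$. The nonnegative variables $V(\hat Y_i)$ and $(\alpha\hat Y_i-\mu_i)^2$ are therefore at most $C\{\omega^2+(\hat Y_i-\mu_i)^2\}$. The mean of the former lies between $V(\mu_i)$ and $CV(\mu_i)$, and that of the latter is at least $\alpha^2V(\mu_i)$.

Replace both variables by zero when $|\hat Y_i-\mu_i|>h\omega/4$. Their means change by at most $CKe^{-ch}\bar V$, and they become bounded by $Ch^2\omega^2$. By Hoeffding's inequality, their averages deviate from their means by a fixed multiple of $\bar V$ with probability at most $C\exp\{-cn/(h^4K^2)\}$. This is negligible by (9), and (15) follows.

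In Steps 2 and 3 we assume (15), which has three consequences. First, $h^2\omega^2/2\leqslant b^2\leqslant Ch^2\omega^2$. The cube with centre $\alpha\hat Y$ and half-width $b$ therefore contains $\mu$. Since $\alpha\hat Y+d$ is the projection of $\delta(\tilde Y)$ on that cube,
$$F(1)\leqslant\|\delta(\tilde Y)-\mu\|^2.\tag{16}$$
Secondly, $h\leqslant x\leqslant C(h+L)\leqslant ChL$, so that
$$\tau\leqslant CpKLh^3\bar V\leqslant C\eta F(0).\tag{17}$$
Thirdly, in the Poisson case $\hat Y_i\leqslant hK\bar V$ for all $i$. Hence $k(U)\geqslant n/(2hK)\geqslant3$, and the exceptional rule for $T$ does not apply.

*Step* 2: *the validation data.* Put $w_i=(1-\alpha/p)d_i-v_1d_i^2/b^2$, so that $|w_i|\leqslant3|d_i|/2$. From $\hat Y-Y=(\hat Y-pX)/p$ we obtain
$$\hat G-\tilde G=\langle pX-\mu,w\rangle-b^{-2}\sum_i(v_0+v_1\mu_i)d_i^2+\frac\alpha p\langle\hat Y-\mu,d\rangle.$$
The subtracted term is at most $\omega^2D/b^2\leqslant D/8$. The last term has modulus at most $nb^2/p\leqslant\tau/2$.

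For the first term put $\lambda=1/(pb^2)$. Since $|w_i|/b^2\leqslant C/(h\omega)$, Lemma 1 gives
$$\log E_X\exp(-\lambda\langle pX-\mu,w\rangle)\leqslant\frac{9\omega^2D}{4pb^4}\leqslant\frac{\lambda D}8.$$
The conditional probability that the first term is below $-D/8-\tau/2$ is thus at most $e^{-x/2}$. Outside a further negligible event,
$$\hat G\geqslant\tilde G-D/4-\tau.\tag{18}$$

*Step* 3: *comparison of the losses.* If $T=1$ or $D=0$, then $F(T)=F(1)$. Otherwise (18) gives $TD\geqslant2\tilde G-D/2-4\tau$, and so
$$F(T)-F(1)=(1-T)(2\tilde G-TD-D)\leqslant(1-T)(4\tau-D/2).$$
This is nonpositive unless $D<8\tau$, and it never exceeds $4\tau$. By (17) we may take $c_0$ so small that $8\tau\leqslant F(0)/4$. Then $D<8\tau$ implies that
$$F(1)^{1/2}\geqslant F(0)^{1/2}-D^{1/2}\geqslant F(0)^{1/2}/2.$$
In every case, therefore,
$$F(T)\leqslant\{1+16\tau/F(0)\}F(1)\leqslant(1+C\eta)\|\delta(\tilde Y)-\mu\|^2,\tag{19}$$
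by (16) and (17).

*Step* 4: *expectations.* Let $\mathscr E$ be the event on which (15) and (18) hold and $\Lambda(\tilde Y)\leqslant e^\eta$. Its complement is negligible by Steps 1 and 2 and Proposition 1. By (19) and a change of measure,
$$E\{F(T)1_{\mathscr E}\}\leqslant(1+C\eta)e^\eta R(\delta,\mu).$$
We always have $F(T)\leqslant2F(0)+2nb^2$. The moment bounds in Step 1 and (9) then give
$$[E\{F(T)^2\}]^{1/2}\leqslant CnKh^2\omega^2\leqslant Cn^2\bar V.$$
By the Cauchy–Schwarz inequality, the complement of $\mathscr E$ contributes at most $Ce^{-ch}n\bar V$. Substitution in (14) proves (5). □

### 3·6. *Computation of the estimator*

The conditional expectation in (4) can be replaced by an average over $m$ independent draws, each requiring one evaluation of $\delta$. Inequality (6) remains valid, so domination is exact for every $m\geqslant1$. The average of the corresponding copies of $Y-\hat Y$ has expected squared norm $n\bar V/\{m(p-1)\}$. By Minkowski's inequality, the square root of the bound (5) increases by at most the square root of this quantity.

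## 4. Limits of the result

### 4·1. *Very large Gaussian or Poisson means*

For bounded $K$, Theorem 1 permits $L=o(n^{1/2}/\log^{12}n)$. This range is sharp apart from the logarithmic factor. The proof combines a diffuse prior, as in Blyth (1951), with the random coding argument of Shannon (1957). The scale $n^{1/2}$ is the familiar width of the transition at channel capacity (Polyanskiy et al., 2010).

**Theorem 2.** *Let the family be Gaussian or Poisson, and suppose that $L/n^{1/2}\to\infty$. There exist finite nonempty sets $\mathscr C_n\subset\mathscr M(3,L)$ and estimators $\delta_n$ such that*
$$\max_{\mu\in\mathscr C_n}\frac{R(\delta_n,\mu)}{R(Y,\mu)}\to0,\qquad\inf_{\delta\in\mathscr D}\max_{\mu\in\mathscr C_n}\frac{R(\delta,\mu)}{R(Y,\mu)}\to1.$$

*Proof.* Put $a=e^L$ and $\sigma^2=V(a)$. The cube $[a/2,a]^n$ lies in $\mathscr M(3,L)$. On this cube, $n\sigma^2/2\leqslant R(Y,\mu)\leqslant n\sigma^2$ and $E(Y_i-\mu_i)^4\leqslant C\sigma^4$. Let $P$ be the joint law under which the $\mu_i$ are independent with density
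$$\varphi(t)=(4/a)\sin^2(2\pi t/a)\qquad(a/2\leqslant t\leqslant a).$$

*Step* 1: *dominating estimators stay near $Y$.* Let $\mu^\circ$ be the posterior mean. Integration by parts shows that $\mu^\circ_i-Y_i$ is the posterior expectation of $(\varphi'/\varphi)(\mu_i)$ in the Gaussian case, and of $1+\mu_i(\varphi'/\varphi)(\mu_i)$ in the Poisson case. Since $\int\varphi'^2/\varphi=16\pi^2/a^2$, in both cases
$$E_P\|Y-\mu^\circ\|^2\leqslant Cn\sigma^2/a.$$
Any $\delta\in\mathscr D$ has Bayes risk at most that of $Y$, so $E_P\|\delta-\mu^\circ\|^2\leqslant E_P\|Y-\mu^\circ\|^2$. By the triangle and Markov inequalities,
$$P(Y\in A_\delta)\leqslant Ce^{-L/2},\qquad A_\delta=\{y:\|\delta(y)-y\|^2>n\sigma^2e^{-L/2}\}.\tag{20}$$

*Step* 2: *typical pairs.* Let $f_t$ be the density of one observation with mean $t$, and let $f$ be its marginal density under $P$. Then $f_t\leqslant C/\sigma$ for $a/2\leqslant t\leqslant a$. Also $f\leqslant4/a$, because $\int f_t(y)\,dt\leqslant1$.

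Suppose that $s\geqslant1$ and that $W$ has variance at most $Cs^2$ and a density $g\leqslant C/s$ with respect to Lebesgue or counting measure. Splitting at $|W-E(W)|=su^{-1/3}$ and using Chebyshev's inequality gives
$$\mathrm{pr}\{sg(W)\leqslant u\}\leqslant Cu^{2/3}\qquad(0<u<1).$$
Hence $\log\{sg(W)\}$ has a bounded second moment.

Apply this to $f_t$ with $s=\sigma$ and to $f$ with $s=a$. It follows that
$$\iota(\mu,Y)=\sum_i\log\{f_{\mu_i}(Y_i)/f(Y_i)\}$$
has mean $I=n\log(a/\sigma)+O(n)$ and variance $O(n)$ under $P$. Call a pair $(\mu,y)$ typical if
$$|\iota(\mu,y)-I|\leqslant L/8,\qquad\|y-\mu\|^2\leqslant2n\sigma^2.$$
By Chebyshev's inequality, $(\mu,Y)$ is atypical with probability at most $Cn/L^2+C/n$.

*Step* 3: *the set $\mathscr C_n$.* Draw $M=\lceil e^{I-L/4}\rceil$ independent vectors $\mu^{(1)},\ldots,\mu^{(M)}$ from the prior. Let $Q_j$ be the set of $y$ for which $j$ is the only index with $(\mu^{(j)},y)$ typical. These sets are disjoint.

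For fixed $y$, the prior mean of $e^{\iota(\mu,y)}$ is one. An independent draw is therefore typical with $y$ with probability at most $e^{-I+L/8}$. By a union bound, for large $n$ some realisation of the draws satisfies
$$\frac1M\sum_j\mathrm{pr}_j(Y\notin Q_j)\leqslant\varepsilon_n=C(nL^{-2}+n^{-1}+e^{-L/8}),\tag{21}$$
where $\mathrm{pr}_j$ refers to the mean vector $\mu^{(j)}$. Note that $\varepsilon_n\to0$.

Fix this realisation and retain the indices with $\mathrm{pr}_j(Y\notin Q_j)\leqslant2\varepsilon_n$. At least half are retained, and their vectors form $\mathscr C_n$. Define $\delta_n(y)=\mu^{(j)}$ on each $Q_j$, and $\delta_n(y)=y$ elsewhere. At $\mu^{(j)}$ its loss vanishes on $Q_j$ and never exceeds $2\|Y-\mu^{(j)}\|^2+4n\sigma^2$. By the Cauchy–Schwarz inequality, its risk on $\mathscr C_n$ is at most $C\varepsilon_n^{1/2}n\sigma^2$. This proves the first assertion.

*Step* 4: *the lower bound.* For any $\delta\in\mathscr D$, typicality, disjointness and (20) give
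$$\frac1M\sum_j\mathrm{pr}_j(Y\in A_\delta\cap Q_j)\leqslant\frac{e^{I+L/8}}MP(Y\in A_\delta)\leqslant Ce^{-L/8}.$$
In view of (21), some retained $j$ has $\mathrm{pr}_j(Y\in A_\delta)\leqslant C\varepsilon_n$. At $\mu=\mu^{(j)}$, the Minkowski and Cauchy–Schwarz inequalities yield
$$R(\delta,\mu)^{1/2}\geqslant\{R(Y,\mu)-C\varepsilon_n^{1/2}n\sigma^2\}^{1/2}-(n\sigma^2e^{-L/2})^{1/2}.$$
The constants do not depend on $\delta$, and the second assertion follows. □

### 4·2. *The binomial case*

The binomial is the only family with quadratic variance function that is not infinitely divisible. Here $Y$ is admissible under summed squared error loss in every dimension (Johnson, 1971; Gutmann, 1982). By strict convexity, $\mathscr D$ contains only $Y$, whereas a constant estimator has zero risk at its own value. Thus, among the six families of Morris (1982), the conclusion of Theorem 1 holds exactly for those that admit pseudo-samples of every size.

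## 5. Applications

### 5·1. *Bayes and minimax estimation*

Taking suprema or integrals in (5) gives the following result.

**Corollary 1.** *Let the family be one of (i)–(v), and let $KL=o(n^{1/2}/\log^{12}n)$. Let $\Phi_n(\delta)$ be either the supremum of $R(\delta,\mu)$ over a nonempty subset of $\mathscr M(K,L)$, or its integral with respect to a prior on $\mathscr M(K,L)$. Suppose that $\Phi_n(Y)<\infty$ and that $\inf_\delta\Phi_n(\delta)\geqslant n^{-A}\Phi_n(Y)$ for some fixed $A$. Then*
$$\frac{\inf_{\delta\in\mathscr D}\Phi_n(\delta)}{\inf_\delta\Phi_n(\delta)}\to1.$$

The prior may have arbitrary dependence between components. Under these conditions, the restricted Bayes risk of Hodges & Lehmann (1952), with ceiling $R(Y,\mu)$, is asymptotically the ordinary Bayes risk. For Gaussian data $\mathscr D$ is the class of estimators that are minimax over $\mathbb R^n$, so the corollary says that this requirement is asymptotically free.

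### 5·2. *Wavelet shrinkage*

In nonparametric regression the mean function is commonly assumed to take values in a compact subinterval of $\Omega$. This interval need not be known.

**Corollary 2.** *Let the family be one of (i)–(v), and construct $\delta^*$ with $K=L=\log n$. Then $\delta^*$ dominates $Y$ on $\Omega^n$ for all $n\geqslant4$. For every compact interval $\Omega_0\subset\Omega$ and every $A>0$,*
$$R(\delta^*,\mu)\leqslant\{1+O(n^{-1/4}\log^7n)\}R(\delta,\mu)+O(n^{-A}),$$
*uniformly over all estimators $\delta$ and all $\mu\in\Omega_0^n$.*

*Proof.* For large $n$ we have $\Omega_0^n\subset\mathscr M(\log n,\log n)$, and $R(Y,\mu)=O(n)$ on $\Omega_0^n$. Apply Theorem 1. □

One may take $\delta$ to be the modulation estimator of Antoniadis & Sapatinas (2001), or a block thresholding estimator of Brown et al. (2010) evaluated at the design points. The comparison holds at each $\mu$. Hence $\delta^*$ inherits simultaneously all polynomial-order upper bounds on the risk of $\delta$ over subsets of $\Omega_0^n$, including their leading constants.

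For Gaussian data, let $\delta$ be soft thresholding at $(2\log n)^{1/2}$ in an orthonormal basis $W$, and take $K=1$ and $L=n^{1/3}$. Donoho & Johnstone (1994) bound the risk of $\delta$ by $(2\log n+1)[1+\sum_t\min\{(W\mu)_t^2,1\}]$. Thus $\delta^*$ is minimax over $\mathbb R^n$ and also satisfies
$$R(\delta^*,\mu)\leqslant\{2+o(1)\}\log n\Big[1+\sum_t\min\{(W\mu)_t^2,1\}\Big],$$
uniformly for $\max_i|\mu_i|\leqslant\exp(n^{1/3})$.

Finally, consider Poisson means $\mu_i=\lambda_ng(i/n)$, where $g$ is fixed, positive and continuous on $[0,1]$. We may take $K=O(1+\lambda_n^{-1})$ and $L=O\{\log(2+\lambda_n)\}$. For any $\varepsilon>0$, Theorem 1 then applies with $\eta\to0$ whenever
$$n^{-1/2+\varepsilon}\leqslant\lambda_n\leqslant\exp(n^{1/2-\varepsilon}).$$
This range includes low-count problems in which almost every bin is empty.
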